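\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\var}{var}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title{Exact Minimax Rates for Detecting Quantile Sample Selection\\ with an Unknown Propensity Score}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract} Corradi and Gutknecht (2019) test for sample selection in conditional quantiles by asking whether the propensity score is an omitted predictor. Their main theorem requires a propensity score estimator with uniform error $o_p(n^{-1/4})$, and more derivatives of the quantile function than there are covariates. It gives consistency, but no rate. We construct a test whose null limit is standard normal for every propensity score and every estimator of it, with two derivatives of the quantile function in any dimension. We then determine, up to constants, the smallest amount of selection that any test can detect when the propensity score is only known to be H\"older smooth. The answer covers every smoothness and dimension, and has four regimes. In one of them, the optimal test uses the gradient of the estimated score and detects selection that is polynomially smaller than the error of that estimate. In another, bias correction gains a logarithmic factor, which we identify exactly. We also obtain the exact smoothness at which not knowing the propensity score ceases to affect the rate.

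\section{Introduction}

Wages are recorded only for people who work, and workers may differ from non-workers in ways the researcher cannot see. For conditional means, the resulting bias can be handled by controlling for the propensity score, that is, the probability of being selected (Heckman, 1979; Das et al., 2003). For conditional quantiles this works only under strong homogeneity restrictions (Huber and Melly, 2015), and the correction of Arellano and Bonhomme (2017) is implemented with a parametric copula. It is therefore useful to know whether any correction is called for.

Corradi and Gutknecht (2019), henceforth CG, address this question nonparametrically. They extend the Kolmogorov--Smirnov significance test of Volgushev et al. (2013) to a set of quantile ranks and to an estimated regressor, the propensity score. Their Theorem 1 establishes a null limit and consistency under two demanding conditions. The score has to be estimated with uniform error $o_p(n^{-1/4})$, which over a H\"older ball in $k$ continuous variables is possible only if the smoothness exceeds $k/2$ (Stone, 1982). Moreover, with $d$ continuous covariates, their bandwidth conditions require the quantile function to have at least $d+2$ derivatives. The theorem does not say how much selection is needed for detection, or what is lost by having to estimate the score.

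In this paper, we remove the first condition, reduce the second to two derivatives, and answer both questions. Our statistic compares the quantile residuals of individuals who fall into the same cell, where cells are obtained by slicing small boxes along the level sets of the estimated score. Theorem 1 shows that it is asymptotically standard normal under the null, however poor that estimate is. Theorems 2 and 3 give matching upper and lower bounds on the detectable amount of selection. With $m\ge2$ continuous instruments and a score of smoothness $\alpha$, the rate changes form at
\[
\alpha=1,\qquad \alpha_1=2+\frac{m-1}{d+1},\qquad \alpha_2=2+\frac{2(m-1)}{d+1},
\]
and it equals the rate for a known score if and only if $\alpha\ge\alpha_2$.

Several strands of earlier work are close to ours. Statistics built from products of neighbouring residuals go back to Fan and Li (1996) and, for quantiles, Zheng (1998). The minimax framework is that of Ingster (1993). Neykov et al. (2021) and Lundborg et al. (2024) derive minimax rates for conditional independence and significance tests, and Song and Yuan (2026) develop a projection version of the empirical process approach. In all of these papers the tested regressor is observed. Estimated regressors are studied by Mammen et al. (2012), Escanciano et al. (2014) and Wu et al. (2026), who obtain expansions and upper bounds. The last of these leaves minimax lower bounds for future work. Finally, windows that are thin in the direction of a gradient were used by Juditsky et al. (2009) to estimate composite functions. In their problem there are no separate data on the inner function. Here the selection indicator provides such data, and the rates are determined by how much it reveals. We are not aware of earlier minimax results for this testing problem.

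Section 2 describes the model. Section 3 introduces the statistic and its null distribution, Section 4 gives the separation rates, and Section 5 concludes. Appendix A defines the estimators and proves the upper bounds. Appendix B proves the lower bounds.

\section{Set-Up}

An outcome $y_i$ is observed when the selection indicator $s_i$ equals one. For every individual we also observe $z_i=(x_i,\zeta_i,z_i^\circ)$. The covariates $x_i$ lie in $[0,1]^d$, the continuous instruments $\zeta_i$ lie in $[0,1]^m$, and the discrete instrument $z_i^\circ$ lies in a fixed finite set, which may be a single point. We take $d,m\ge1$ and write $k=d+m$.\footnote{If all instruments are discrete, one may use an independent uniform draw as $\zeta_i$. Theorems 1 and 2 then apply with $m=1$. We do not claim optimality in that case.} By volume, and by $dz$, we mean the product of Lebesgue measure and the uniform distribution of $z^\circ$. Every box or cube below carries a single value of $z^\circ$. The propensity score is $p_i=p(z_i)=\Pr(s_i=1|z_i)$. The index restriction of CG can be written as follows.

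\head{A.Q} There is a function $J$ such that $\Pr(y_i\le t,s_i=1|z_i)=J(t,x_i,p_i)$ for all $t$.
\medskip

The leading example is the threshold crossing model of Arellano and Bonhomme (2017). There $s_i=1\{v_i<p(z_i)\}$, the latent outcome $y_i^*$ and $v_i$ are jointly independent of $z_i$ given $x_i$, and $v_i$ is uniform given $x_i$. In this model $J(t,x,v)=\Pr(y_i^*\le t,v_i\le v|x_i=x)$, which is Lipschitz in $v$ whatever the copula. Lipschitz dependence on the score is thus a consequence of the model, and it is the regularity we work with.

Let $q_\tau(x)$ be the $\tau$-quantile of $y_i$ given $x_i=x$ and $s_i=1$, and define
\[
b_\tau(z)=\Pr(y_i\le q_\tau(x_i),s_i=1|z_i=z)-\tau p(z).
\]
For a compact set $\mathcal T\subset(0,1)$, we test
\[
H_0:\ b_\tau(z_i)=0\ \text{ almost surely, for every }\tau\in\mathcal T,
\]
against its negation $H_A$. Under A.Q, this is the first null hypothesis of CG, imposed over the whole range of the score. Fix a probability measure $\nu$ with support $\mathcal T$. We measure the amount of selection under a distribution $P$ by
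\[
\Delta(P)=\int E|b_\tau(z_i)|\,d\nu(\tau).
\]
For a continuous outcome, $E|b_\tau(z_i)-b_{\tau'}(z_i)|\le2|\tau-\tau'|$. Hence $\Delta(P)=0$ if and only if $H_0$ holds.

\section{The Test}

For notational simplicity, the data consist of $3n$ i.i.d. observations, divided into three subsamples of size $n$. The first yields a linear spline quantile estimator $\widehat q_\tau$, defined in Appendix A, and an estimator $\widehat p$ of the score. For now, $\widehat p$ can be any measurable function computed from that subsample. The second subsample is needed only in one regime of Section 4. The statistic is computed on the third.

Divide the support of $z_i$ into boxes with side $h_x$ in each covariate and side $h_\zeta$ in each continuous instrument. Order the points of a box by the value of $\widehat p$, breaking ties by the first coordinate of $\zeta$, and cut the box into $\ell$ consecutive slices of equal volume. We call these slices cells, denote their total number by $K$, and write $z\sim z'$ if $z$ and $z'$ share a cell. Let
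\[
e_i(\tau)=s_i\big(1\{y_i\le\widehat q_\tau(x_i)\}-\tau\big),\qquad \langle e_i,e_j\rangle=\int e_i(\tau)e_j(\tau)\,d\nu(\tau).
\]
For a weight function $\omega$ with values in $[-1,1]$, define
\[
U_n(\omega)=\sum_{i\ne j}1\{z_i\sim z_j\}\,\omega(z_i)\omega(z_j)\langle e_i,e_j\rangle,\qquad
Z_n(\omega)=\frac{U_n(\omega)}{\sqrt{2\sigma^2N_n}},
\]
where $N_n=\sum_{i\ne j}s_is_j1\{z_i\sim z_j\}$, $\sigma^2=\iint(\tau\wedge\tau'-\tau\tau')^2d\nu\,d\nu$, and $0/0=0$. Our main statistic is the unweighted one, $Z_n=Z_n(1)$.

Fix $L\ge4$ such that $\mathcal T\subset[1/L,1-1/L]$. Let $\mathcal H^\alpha(L)$ denote the functions whose partial derivatives of orders $0,\dots,\lceil\alpha\rceil-1$ are bounded by $L$, those of the highest order being H\"older continuous with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $L$. We use the following assumptions.

\head{A.1} The density of $z_i$ lies between $1/L$ and $L$, and $\Pr(s_i=1)\ge1/L$. Given $z_i$ and $s_i=1$, the outcome has a density bounded by $L$.

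\head{A.2} For every $\tau\in\mathcal T$, we have $q_\tau\in\mathcal H^2(L)$, and the density of $y_i$ given $x_i=x$ and $s_i=1$ is at least $1/L$ within distance $1/L$ of $q_\tau(x)$.
\medskip

Let $\mathcal P_0$ be the set of distributions that satisfy A.1, A.2 and $H_0$. Neither the density of $z_i$ nor the score needs to be continuous. The distribution of $p_i$ may have atoms, and the instruments may be weak or irrelevant.

\head{Theorem 1:} Suppose that $n^{2d/(d+4)+\varsigma}\le K\le n^{2-\varsigma}$ for some $\varsigma>0$.

\noindent(i) There are constants $c,C>0$, not depending on the choice of $\widehat p$, such that
\[
\sup_{P\in\mathcal P_0}\ \sup_t\,\big|\Pr\nolimits_P(Z_n\le t)-\Phi(t)\big|\le Cn^{-c}.
\]
(ii) Let A.Q, A.1 and $H_A$ hold, and let $h_x\to0$. Suppose that either $h_\zeta\to0$, or $\ell\to\infty$ and $\int|\widehat p-p|\,dz=o_p(1)$. Then $Z_n\to\infty$ in probability.
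\medskip

The reason for (i) is that, under $H_0$, the true residuals have the same conditional law in every cell, so it does not matter how the cells were chosen. The error in $\widehat q_\tau$ enters the mean of $U_n$ only through its square, so undersmoothing is unnecessary. By (ii), the test can be consistent even if $\widehat p$ is not. The quality of $\widehat p$ does affect the size of the alternatives that are detected, to which we now turn.

\section{Separation Rates}

We restrict the alternatives by two further assumptions.

\head{A.3} $|J(t,x,v)-J(t',x',v')|\le L(|t-t'|+\|x-x'\|+|v-v'|)$ on $\mathbb R\times[0,1]^d\times[0,1]$.

\head{A.4} For each value of $z^\circ$, the score belongs to $\mathcal H^\alpha(L)$ as a function of $(x,\zeta)$.
\medskip

Let $\mathcal P_1(\alpha,\rho)$ be the set of distributions that satisfy A.Q, A.1, A.3, A.4 and $\Delta(P)\ge\rho$. Note that A.2 is not imposed on the alternatives. With $\alpha_1$ and $\alpha_2$ as in the Introduction, define
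\begin{equation}\label{rate}
\rho_n=\rho_n(\alpha)=
\begin{cases}
n^{-\frac{2\alpha}{4\alpha+k}}, & 0<\alpha\le1\quad\text{(Regime I)},\\[4pt]
n^{-\frac{2}{k+4}-\frac{(\alpha-1)(m-1)}{(k+4)(2\alpha+k)}}, & 1<\alpha<\alpha_1\quad\text{(Regime II)},\\[4pt]
\dfrac1{\log n}\Big(\dfrac{\log n}{n}\Big)^{\frac{\alpha}{2\alpha+k}}, & \alpha_1\le\alpha<\alpha_2\quad\text{(Regime III)},\\[8pt]
n^{-\frac2{d+5}}, & \alpha\ge\alpha_2\quad\text{(Regime IV)}.
\end{cases}
\end{equation}
We now let $\widehat p$ be the piecewise polynomial least squares fit on cubes of side $h$, and choose the lengths as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}\hline
Regime & $h$ & $h_x$ & $h_\zeta$\\\hline
I & not needed & $n^{-2/(4\alpha+k)}$ & $n^{-2/(4\alpha+k)}$\\
II & $n^{-1/(2\alpha+k)}$ & $\rho_n$ & $\rho_nh^{1-\alpha}$\\
III & $(\log n/n)^{1/(2\alpha+k)}$ & $n^{-2/(d+5)}$ & $1$\\
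IV & $n^{-1/(2\alpha+k)}$ & $n^{-2/(d+5)}$ & $1$\\\hline
\end{tabular}
\end{center}
Each length is rounded down to a power of $1/2$, and then $\ell=h_\zeta/h_x$. For a nominal level $\gamma\in(0,1)$, the test $\varphi_n$ rejects if $Z_n>\Phi^{-1}(1-\gamma)$. In Regime III it also rejects if $\max_lZ_n(\omega_l)>\log n$, where the $O(\log n)$ weights $\omega_l$ are defined in Appendix A.

\head{Theorem 2:} For every $\alpha>0$:

\noindent(i) $\sup_{P\in\mathcal P_0}|E_P\varphi_n-\gamma|\to0$.

\noindent(ii) For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that
\[
\liminf_{n\to\infty}\ \inf_{P\in\mathcal P_1(\alpha,C_\varepsilon\rho_n)}E_P\varphi_n\ge1-\varepsilon .
\]

The next result shows that no test improves on this rate.

\head{Theorem 3:} Let $\alpha>0$ and $0<\rho_n'=o(\rho_n)$. Every sequence of tests $\varphi_n'$ satisfies
\[
\limsup_{n\to\infty}\Big(\inf_{P\in\mathcal P_1(\alpha,\rho_n')}E_P\varphi_n'-\sup_{P\in\mathcal P_0}E_P\varphi_n'\Big)\le0 .
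\]
This remains true if both classes are restricted to threshold crossing models that have uniform $z_i$ and satisfy A.4.
\medskip

The proofs also show that $n^{-2/(d+5)}$ is the minimax rate when the score is known. With one continuous instrument, this rate is attainable without knowing the score if and only if $\alpha\ge1$. With several, it is attainable if and only if $\alpha\ge\alpha_2$. At the other end, in Regime I, nothing is gained by estimating the score at all.

For $m\ge2$, the rate in Regime II is polynomially faster than both natural benchmarks. One benchmark is the estimation error of the score, $n^{-\alpha/(2\alpha+k)}$. The other is the rate $n^{-2/(k+4)}$ for testing against all Lipschitz functions of $z$. For example, if $d=1$, $m=3$ and $\alpha=2$, both equal $n^{-1/4}$, while $\rho_n=n^{-9/32}$. The explanation is that slicing uses $\widehat p$ only to order the points of a box, so an error common to the whole box is harmless. What matters is the variation of $\widehat p-p$ over the box. This is of order $h_\zeta h^{\alpha-1}$, the width of the box times the error in the gradient.

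In Regime III, the weights remove the bias caused by evaluating an oscillating function at $\widehat p$ instead of $p$. They do so at the price of a variance that grows like a small power of $n$, which is affordable in this regime. They serve to pin down the rate, and we do not propose them for moderate samples.

To compare with the statistic of CG, let $z_i$ be uniform, let $p(z)=1/4+\zeta_1/2$, and for $t\in[0,1]$ let
\[
J(t,x,v)=tv+c\,w\,t(1-t)\sin(2\pi v/w)\prod_{j=1}^d\sin(2\pi x_j/w),
\]
where $c$ is small and $1/(2w)$ is an integer. Then $q_\tau=\tau$ and $\Delta\asymp w$, while the integral of $b_\tau$ over any rectangle in $(x,p)$ is $O(w^{d+2})$. The population counterpart of their statistic, which is $\sqrt n$ times the largest such integral, therefore vanishes once $w=o(n^{-1/(2d+4)})$. Our test detects these alternatives down to order $n^{-2/(d+5)}$. For $d=1$ the two rates are $n^{-1/6}$ and $n^{-1/3}$.

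On the other hand, Kolmogorov--Smirnov tests can detect fixed directions at rate $n^{-1/2}$, which $Z_n$ is not designed to do. The two strengths can be combined, and without knowing $\alpha$. Fix $\underline\alpha\in(0,1]$. Take a grid of $O(\log n)$ points in $[\underline\alpha,\alpha_2]$ that has mesh at most $1/\log n$ and contains $\underline\alpha$, $1$, $\alpha_1$ and $\alpha_2$. Let $Z_n^{\max}$ be the largest of the unweighted statistics tuned to these points.

\head{Corollary 1:} We have $\sup_{P\in\mathcal P_0}\Pr_P(Z_n^{\max}>\log n)\to0$. If $\alpha\ge\underline\alpha$ and $\rho_n'/(\rho_n(\alpha)\log n)\to\infty$, then $\inf_{P\in\mathcal P_1(\alpha,\rho_n')}\Pr_P(Z_n^{\max}>\log n)\to1$.
\medskip

Following the power enhancement idea of Fan et al. (2015), one may thus reject when either the bootstrap test of CG rejects or $Z_n^{\max}>\log n$. On $\mathcal P_0$ this leaves their limiting rejection probability unchanged. It never lowers their power, and it attains (\ref{rate}) up to a logarithmic factor.

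\section{Conclusion}

For testing quantile sample selection, the accuracy of the estimated propensity score need not affect size. Its effect on power is described exactly by (\ref{rate}). Our results assume regressors with a density bounded above and below on a cube, and the tests take the bound $L$ as given. We have not determined the best constants, the exact cost of adaptation, or the rates under copulas smoother than the threshold crossing model guarantees. Finite sample performance also remains to be studied.

\section*{Appendix A}

Throughout, $c$ and $C$ are positive constants that may change from line to line. They do not depend on $n$, nor on $P$ within the class under consideration, and $n$ is taken to be large.

\head{Nonparametric Estimators:}
\medskip

\noindent\emph{Quantiles.} Consider the regular grid on $[0,1]^d$ with mesh $h_q=1/\lceil n^{1/(d+4)}\rceil$. Let $\mathcal Q$ be the set of multilinear interpolants of nodal values that are bounded by $L$ and differ by at most $Lh_q$ between adjacent nodes. Every $f\in\mathcal Q$ is bounded by $L$ and is $L\sqrt d$-Lipschitz. With $\varrho_\tau(u)=u(\tau-1\{u\le0\})$, let $\widehat q_\tau$ minimize $\sum_is_i\varrho_\tau(y_i-f(x_i))$ over $f\in\mathcal Q$ on the first subsample. This is a linear program, and we take its solution of least norm.

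\medskip\noindent\emph{Propensity score.} On each cube $Q$ of side $h$, with centre $z_Q$, regress $s_i$ on the monomials in $(z_i-z_Q)/h$ of degree at most $\lceil\alpha\rceil-1$. Again we take the solution of least norm.

\medskip\noindent\emph{Weights for Regime III.} For a small constant $\eta\in(0,1]$, chosen in Lemma 5, set
\[
T=\lfloor\eta\log n\rfloor,\qquad W=\eta Th^{-\alpha},\qquad\Gamma=2^{(k/2+2)T}.
\]
Split the second subsample into $T$ blocks of size $\lfloor n/T\rfloor$. For $1\le t,j\le T$, let $\widehat p_{t,j}$ be the fit on block $t$ with cubes of side $2^{-j}h$. Put $\widehat p_{t,0}=\widehat p$ and $\widehat\beta_{t,j}=\widehat p_{t,j}-\widehat p_{t,j-1}$. Define $G_0=1$ and
\[
G_l(z)=\frac{W^l}{l!}\sum_{\substack{j_1,\dots,j_l\ge1\\ j_1+\dots+j_l\le T}}\ \prod_{t=1}^l\widehat\beta_{t,j_t}(z),\qquad l=1,\dots,T.
\]
For $l=0,\dots,T$, the weight $\omega_l$ is $G_l/\Gamma^3$ truncated to $[-1,1]$. Estimating the terms of a polynomial approximation without bias is an idea of Lepski et al. (1999). Truncating products according to their total resolution resembles a device of Robins et al. (2008).

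\head{Auxiliary Lemmas:}
\medskip

\noindent Let $E_1$ and $\var_1$ condition on the first two subsamples, and let $\|\cdot\|_\nu$ be the norm of $L_2(\nu)$. We write $A$ for a cell, $A(z)$ for the cell containing $z$, $B$ for a box, and $\osc_Af=\sup_Af-\inf_Af$. For $i$ in the third subsample, define
\begin{gather*}
\mu_\tau(z)=E_1[e_i(\tau)|z_i=z],\qquad\bar\Delta=\iint|\mu_\tau|\,dP\,d\nu,\qquad R^2=\iint\mu_\tau^2\,dP\,d\nu,\\
S(\omega)=\sum_A\int\Big|\int_A\omega\mu_\tau\,dP\Big|\,d\nu,\qquad
\Omega=K\sum_A\iint_{A\times A}|p(z)-p(z')|\,dz\,dz'.
\end{gather*}
For a symmetric kernel $H$ and i.i.d. observations $O_1,\dots,O_n$, Hoeffding's variance formula gives
\begin{equation}\label{hoeff}
\var\Big(\sum_{i\ne j}H(O_i,O_j)\Big)\le4n^3E\big[E(H|O_1)^2\big]+2n^2EH^2 .
\end{equation}

\head{Lemma 1:} Uniformly over $\mathcal P_0$, $ER^2\le Cn^{-4/(d+4)}\log n$.

\head{Proof:} Fix $\tau\in\mathcal T$. For $f\in\mathcal Q$, put $l_f=s\{\varrho_\tau(y-f(x))-\varrho_\tau(y-q_\tau(x))\}$ and $\|f\|_s^2=E[sf(x)^2]$. Then $|l_f|\le s|f-q_\tau|\le2L$, and
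\[
El_f=E\Big[s\int_{q_\tau(x)}^{f(x)}\{\Pr(y\le t|x,s=1)-\tau\}\,dt\Big].
\]
By A.1 and A.2, $El_f\asymp\|f-q_\tau\|_s^2$, and hence $El_f^2\le CEl_f$. The class $\mathcal Q$ has a $1/n$-net in the supremum norm with log-cardinality at most $Ch_q^{-d}\log n$. By Bernstein's inequality and a union bound, with probability at least $1-2/n$ the sample means $\bar l_f$ satisfy
\[
|\bar l_f-El_f|\le\tfrac12El_f+Ch_q^{-d}\log n/n\qquad\text{for all }f\in\mathcal Q .
\]
The interpolant of $q_\tau$ lies in $\mathcal Q$ and is uniformly within $Ch_q^2$ of $q_\tau$. Comparing $\widehat q_\tau$ with it gives $E\|\widehat q_\tau-q_\tau\|_s^2\le C(h_q^4+h_q^{-d}\log n/n)$. Under $H_0$ and A.1, $|\mu_\tau|\le Lp\,|\widehat q_\tau-q_\tau|$. Integrating over $\tau$ completes the proof. \qed

\head{Lemma 2:} Let A.1 and A.4 hold with $\alpha>1$. Let $\widehat p$ be the fit from $n'\le n$ observations on cubes of side $h$, where $n'h^k\ge n^{c_1}$ for some $c_1>0$. There is an event, determined by the $z_i$ and of probability at least $1-Cn\exp(-cn^{c_1})$, on which the following hold. Here $E'$ conditions on the $z_i$, and $C$ does not depend on $c_1$.

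\noindent(i) $|E'\widehat p(z)-p(z)|\le Ch^\alpha$ for all $z$.

\noindent(ii) $E'\sup_Q\{|\widehat p-p|^2+h^2\|\nabla(\widehat p-p)\|^2\}\le C\{h^{2\alpha}+(n'h^k)^{-1}\}$ for every cube $Q$.

\noindent(iii) $\sup|\widehat p-p|\le C\{h^\alpha+(\log n/(n'h^k))^{1/2}\}$ with conditional probability at least $1-1/n$.

\head{Proof:} By A.1, the expected Gram matrix of each cube has eigenvalues of order $n'h^k$. Bernstein's inequality, applied to each entry in each of the $O(n)$ cubes, shows that all sample Gram matrices share this property on an event of the stated probability. On $Q$, the Taylor polynomial of $p$ approximates $p$ within $Ch^\alpha$ and its gradient within $Ch^{\alpha-1}$. On the event, the fitted coefficients differ from the Taylor coefficients by two terms. The first is determined by the $z_i$ and is $O(h^\alpha)$. The second is linear in the errors $s_i-p_i$, so it is conditionally centred and sub-Gaussian with variance proxy $C/(n'h^k)$. This gives (i) and (ii), and a union bound gives (iii). \qed

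\head{Lemma 3:} Let A.1 hold, and let $\omega$ be determined by the first two subsamples. Put $\theta=\sum_A\|\int_A\omega\mu\,dP\|_\nu^2$ and $\Lambda=nS(\omega)^2/\sqrt K$. Conditionally on those subsamples:

\noindent(i) $cn^2/K\le N_n\le Cn^2/K$ with probability at least $1-C(1/n+K/n^2)$.

\noindent(ii) $E_1U_n(\omega)=n(n-1)\theta$, $\ \var_1U_n(\omega)\le C(n^3\theta+n^2)/K$, and $S(\omega)^2/K\le\theta\le LR^2/K$.

\noindent(iii) If $\Lambda\ge1$, then $Z_n(\omega)\ge c\Lambda$ with probability at least $1-C(1/\Lambda+1/n+K/n^2)$.

\head{Proof:} Every cell has volume $1/K$. The probabilities $\pi_A=\Pr(s=1,z\in A)$ are therefore at most $L/K$, and they sum to at least $1/L$. Thus $\sum_A\pi_A^2\asymp1/K$ and $\sum_A\pi_A^3\le L^2/K^2$. Part (i) follows from (\ref{hoeff}) and Chebyshev's inequality.

The kernel of $U_n(\omega)$ has mean $\theta$ and second moment at most $L/K$. Its conditional mean given $O_1$ is bounded in absolute value by $\|\int_{A(z_1)}\omega\mu\,dP\|_\nu$, and so has second moment at most $L\theta/K$. Now apply (\ref{hoeff}). Both bounds on $\theta$ follow from the Cauchy--Schwarz inequality. Finally, $n\sqrt K\theta\ge\Lambda$, so (iii) follows from (i), (ii) and Chebyshev's inequality. \qed

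\head{Lemma 4:} Let A.1 hold.

\noindent(i) $\bar\Delta\ge\Delta(P)/2$.

\noindent(ii) Under A.Q and A.3, $S(1)\ge\bar\Delta-C(h_x+\Omega)$.

\noindent(iii) $\Omega\le1/\ell+2\int|\widehat p-p|\,dz$. Also, $\Omega$ is at most the average over boxes of $\ell^{-1}\osc_B\widehat p+\osc_B(\widehat p-p)$.

\head{Proof:} (i) Since $E[b_\tau|x]=0$, the positive and negative parts of $b_\tau$ both have conditional mean $\frac12E[|b_\tau|\,|x]$. If $\widehat q_\tau(x)\ge q_\tau(x)$, then $\mu_\tau\ge b_\tau$, and so $|\mu_\tau|\ge b_\tau^+$. Otherwise $|\mu_\tau|\ge b_\tau^-$.

(ii) We have $\mu_\tau(z)=\widetilde\mu_\tau(x,p(z))$, where
\begin{equation}\label{mutilde}
\widetilde\mu_\tau(x,v)=J(\widehat q_\tau(x),x,v)-\tau v
\end{equation}
is $C$-Lipschitz. It remains to sum over cells, using A.1, the inequality
\[
\int_A|\mu_\tau|\,dP-\Big|\int_A\mu_\tau\,dP\Big|\le\frac1{P(A)}\iint_{A\times A}|\mu_\tau(z)-\mu_\tau(z')|\,dP\,dP .
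\]

(iii) The slices of a box are ordered by $\widehat p$. Hence, for every nondecreasing function $f$,
\begin{equation}\label{osc}
\sum_{A\subset B}\osc_Af(\widehat p)\le\osc_Bf(\widehat p).
\end{equation}
Write $p=f(\widehat p)+\{p-f(\widehat p)\}$ in the definition of $\Omega$. Taking $f$ to be truncation to $[0,1]$ gives the first bound, and taking the identity gives the second. \qed

\head{Lemma 5:} In Regime III, let $\eta$ be small enough. There are constants $c,C_*>0$ such that, uniformly over $\mathcal P_1(\alpha,C_*\rho_n)$, we have $\max_lS(\omega_l)\ge n^{c-2/(d+5)}$ with probability tending to one.

\head{Proof:} Since $\alpha<\alpha_2=2k/(d+1)$, we have $\alpha<k$ and $\alpha/(2\alpha+k)<2/(d+5)$. Also $\Gamma\le n^{(k/2+2)\eta}$. For small $\eta$ there is therefore a $c>0$ such that
\begin{equation}\label{eta}
\lfloor n/T\rfloor(2^{-T}h)^k\ge n^c,\qquad
\frac{(T+1)^2\Gamma^6h^k}{\rho_n}\le n^{-c},\qquad
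\frac{(T+1)\Gamma^3\log n}{\rho_n\,n^{2/(d+5)}}\le n^{-c}.
\end{equation}
Let $E'$ and $\var'$ condition on the first subsample and on the $z_i$ of the second. We work on the event that $\sup|\widehat p-p|\le Ch^\alpha$ and that Lemma 2 applies to every $\widehat p_{t,j}$. Its probability tends to one.

\medskip\noindent\emph{Step 1: the weights remove the bias.} Put $\beta_{t,j}=E'\widehat\beta_{t,j}$ for $j\le T$, and $\beta_{t,T+1}=p-E'\widehat p_{t,T}$. Then $\sum_{j=1}^{T+1}\beta_{t,j}=p-\widehat p$ for every $t$. By Lemma 2, $|\beta_{t,j}|\le Ch^\alpha2^{-j\alpha}$. Since $\alpha\ge2$ and $T/(nh^k)\le Ch^{2\alpha}$, there is a constant $C_1$, not depending on $\eta$, such that at every $z$
\[
\sum_{j=1}^{T+1}2^j|\beta_{t,j}|\le C_1h^\alpha,\qquad(E'\widehat\beta_{t,j}^2)^{1/2}\le C_1h^\alpha2^{jk/2}.
\]
We also require $C_1\eta\le\frac12\log2$, so that $\exp(C_1Wh^\alpha)\le2^{T/2}$.

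Let $F$ satisfy $|F^{(l)}|\le W^l$ on $\mathbb R$ for all $l\ge0$. Expand $F(p)$ in its Taylor series around $\widehat p$, and for $l\le T$ write $(p-\widehat p)^l=\prod_{t\le l}\sum_j\beta_{t,j}$. The blocks are independent, so the terms with $j_1+\dots+j_l\le T$ add up to $\sum_lW^{-l}F^{(l)}(\widehat p)E'G_l$. To bound the remaining terms, multiply each by $2^{j_1+\dots+j_l-T}\ge1$, or by $2^{l-T}\ge1$ if $l>T$. Their sum is then at most $2^{-T}\exp(C_1Wh^\alpha)\le2^{-T/2}$ in absolute value. Similarly,
\[
\sum_l(E'G_l^2)^{1/2}\le2^{(k/2+1)T}\sum_l\frac{(C_1Wh^\alpha)^l}{l!}\Big(\sum_{j\ge1}2^{-j}\Big)^l\le\Gamma .
\]
Hence $\sum_lE'|G_l-\Gamma^3\omega_l|\le\sum_lE'G_l^2/\Gamma^3\le1/\Gamma$. For every $z$ and every such $F$, we conclude that
\begin{equation}\label{unbiased}
\Big|E'\sum_{l=0}^T\Gamma^3\omega_l(z)W^{-l}F^{(l)}(\widehat p(z))-F(p(z))\Big|\le2^{-T/2}+\Gamma^{-1}=o(1).
\end{equation}

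\noindent\emph{Step 2: choice of $F$.} Pick a point $z_A$ in each cell, with covariate $x_A$. Call $A$ wide if $\osc_A\widehat p>(\log n)/\ell$, and narrow otherwise. By (\ref{osc}), the average of $\osc_A\widehat p$ over cells is at most $2/\ell$. The wide cells thus have total volume at most $2/\log n$.

For a wide cell, let $F_{\tau,A}$ be the constant $\sign\mu_\tau(z_A)$. For a narrow cell, extend (\ref{mutilde}) to $v\in\mathbb R$ by truncating $v$ to $[0,1]$, and set
\[
F_{\tau,A}(v)=\int\sign\widetilde\mu_\tau(x_A,v-u/W)\,\mathcal K(u)\,du,
\]
where $\mathcal K$ is the probability density proportional to $\{\sin(u/4)/u\}^4$. This function is bounded by one and has spectrum in $[-W,W]$. Bernstein's inequality for such functions states that $\sup|F'|\le W\sup|F|$ (Boas, 1954, Chapter 11). Iterating gives $|F_{\tau,A}^{(l)}|\le W^l$.

For real $a$ and $b$, we have $a\sign b\ge|a|-2|a-b|$. Since $\widetilde\mu_\tau$ is Lipschitz and $\int|u|\mathcal K(u)\,du<\infty$, the product $\mu_\tau(z)F_{\tau,A}(p(z))$ falls short of $|\mu_\tau(z)|$ by at most $C(h_x+1/W)$ on a narrow cell. On a wide cell the shortfall is at most $C(h_x+\osc_A\widehat p+h^\alpha)$. Therefore
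\begin{equation}\label{signal}
\iint\mu_\tau(z)F_{\tau,A(z)}(p(z))\,dP\,d\nu\ge\bar\Delta-C\Big(h_x+\frac1W+\frac1\ell+\frac{h^\alpha}{\log n}\Big)\ge\bar\Delta-C_2\rho_n,
\end{equation}
where $C_2\ge1$ depends on $\eta$. Take $C_*=8C_2$. By Lemma 4(i), $C_2\rho_n\le\bar\Delta/4$.

\medskip\noindent\emph{Step 3: conclusion.} Define
\[
Y=\Gamma^3\sum_{l=0}^T\iint\mu_\tau(z)\,\omega_l(z)\,W^{-l}F_{\tau,A(z)}^{(l)}(\widehat p(z))\,dP\,d\nu .
\]
By (\ref{unbiased}) and (\ref{signal}), $E'Y\ge(3/4-o(1))\bar\Delta$. The contributions to $Y$ of different cubes of side $h$ are conditionally independent. Hence, by (\ref{eta}),
\[
\var'Y\le(T+1)^2\Gamma^6\sum_Q\Big(\int\!\!\int_Q|\mu_\tau|\,dP\,d\nu\Big)^2\le(T+1)^2\Gamma^6Lh^k\bar\Delta=o(\bar\Delta^2).
\]
Now replace $\widehat p(z)$ by $\widehat p(z_{A(z)})$ in $Y$. Only narrow cells are affected, and $Y$ changes by at most $(T+1)\Gamma^3W\bar\Delta(\log n)/\ell$. This is $o(\bar\Delta)$ by (\ref{eta}), since $W\asymp1/\rho_n$. After the replacement, the factors $W^{-l}F^{(l)}_{\tau,A}$ are constant on cells and bounded by one, so the expression is at most $\Gamma^3\sum_lS(\omega_l)$. Thus $\max_lS(\omega_l)\ge\bar\Delta/\{2(T+1)\Gamma^3\}$ with probability tending to one. The last part of (\ref{eta}) finishes the proof. \qed

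\head{Proof of Theorem 1:}
\medskip

\noindent(i) Let $e_i^0$ and $U_n^0$ be the versions of $e_i$ and $U_n(1)$ with $q_\tau$ in place of $\widehat q_\tau$. Under $H_0$, $E[e_i^0|z_i]=0$ and $E_1\|e_i-e_i^0\|_\nu^2=\bar\Delta\le R$. The kernel of $U_n(1)-U_n^0$ therefore has the same conditional mean as that of $U_n(1)$, and second moment at most $4LR/K$. By (\ref{hoeff}) and the bounds in the proof of Lemma 3,
\[
\frac K{n^2}E_1(U_n(1)-U_n^0)^2\le C\Big(\frac{n^2R^4}K+\frac{nR^2}K+R\Big).
\]
By Lemma 1 and the lower bound on $K$,
\begin{equation}\label{Rsmall}
nR^2\le n^{-\varsigma/4}\sqrt K\qquad\text{with probability at least }1-Cn^{-c}.
\end{equation}
On this event, the right side of the preceding display is $O(n^{-c})$. In view of Lemma 3(i) and Markov's inequality, $Z_n$ and $Z_n^0=U_n^0/\sqrt{2\sigma^2N_n}$ differ by at most $n^{-c}$ outside an event of probability $Cn^{-c}$.

Now condition also on the $(z_i,s_i)$ of the third subsample. Let $n_A$ be the number of selected individuals in cell $A$, and let $N_A=n_A(n_A-1)$. Their residuals $e_i^0$ are independent and centred, with covariance function $\tau\wedge\tau'-\tau\tau'$. Thus $U_n^0$ is a sum over cells of independent centred terms $U_A$ with variances $2\sigma^2N_A$, and $\sigma^2\ge L^{-4}$. In the expansion of $U_A^4$, a product has mean zero unless every index in it appears at least twice. Hence $EU_A^4\le CN_A^2$ and $E|U_A|^3\le CN_A^{3/2}$. By the Berry--Esseen theorem, the conditional distribution function of $Z_n^0$ differs from $\Phi$ by at most
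\[
C\sum_AN_A^{3/2}\big/N_n^{3/2}\le C\Big(\sum_AN_A^2\Big)^{1/2}\big/N_n .
\]
Binomial moments give $E\sum_AN_A^2\le CK\{(n/K)^2+(n/K)^4\}$. On the event of Lemma 3(i), the last display therefore has expectation at most $C(K/n^2+1/K)^{1/2}$. This proves (i).

\medskip\noindent(ii) We first note that $\Omega=o_p(1)$. If $h_\zeta\to0$, this follows by approximating $p$ in $L_1$ by a continuous function. In the other case it follows from Lemma 4(iii).

Fix $\varepsilon>0$. By A.1, $J(t,x_i,p_i)$ is Lipschitz in $t$. For each $t$ in a fine grid of $[-L,L]$, approximate $J(t,\cdot,\cdot)$ in $L_1(P)$ by a Lipschitz function, and interpolate linearly in $t$. This yields a Lipschitz function $\widetilde J$ with $E\sup_{|t|\le L}|(J-\widetilde J)(t,x_i,p_i)|\le\varepsilon$. The argument of Lemma 4(ii), applied to $\widetilde J$, gives $S(1)\ge\Delta/2-2\varepsilon-o_p(1)$. Take $\varepsilon=\Delta/8$. Since $n/\sqrt K\to\infty$, the claim follows from Lemma 3(iii). \qed

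\head{Proof of Theorem 2:}
\medskip

\noindent We have $K\asymp h_x^{-(d+1)}h_\zeta^{-(m-1)}$. Substitution gives $K\asymp n^2\rho_n^4$ in Regimes I, II and IV, and $K\asymp n^{2(d+1)/(d+5)}$ in Regime III. In Regime II, the exponent of $1/n$ in $\rho_n$ exceeds that in $h^\alpha$ by
\begin{equation}\label{gap}
\frac{(d+1)(\alpha_1-\alpha)}{(k+4)(2\alpha+k)}>0,
\end{equation}
so that $h_x\le h_\zeta\le h$. In all regimes,
\begin{equation}\label{Krange}
cn^{2(d+1)/(d+5)}\le K\le Cn^{2k/\{4(\alpha\wedge1)+k\}},
\end{equation}
and so Theorem 1 applies.

\medskip\noindent(i) Only the additional rejection event in Regime III remains to be considered. On the event (\ref{Rsmall}), Lemma 3(ii) gives $E_1U_n(\omega_l)^2\le Cn^2/K$. By Lemma 3(i) and a union bound, the additional event has probability at most $C(T+1)/(\log n)^2+o(1)$, which tends to zero.

\medskip\noindent(ii) In Regime III, combine Lemma 5 with Lemma 3(iii). For the weight that maximizes $S(\omega_l)$, the quantity $\Lambda$ is at least a positive power of $n$. Hence $Z_n(\omega_l)>\log n$ with probability tending to one.

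In the other regimes, we claim that $h_x+\Omega=O_p(\rho_n)$ uniformly in $P$. In Regime I, $h_x+\Omega\le Ch_x^\alpha\le C\rho_n$. In Regime IV, Lemmas 2(ii) and 4(iii) give $\Omega=O_p(1/\ell+h^\alpha)$, and $h^\alpha\le\rho_n$ because $\alpha\ge\alpha_2$. In Regime II, each box $B$ lies in a single cube $Q$. Writing $g_Q=\sup_Q\|\nabla(\widehat p-p)\|$, we have
\[
\ell^{-1}\osc_B\widehat p+\osc_B(\widehat p-p)\le C\{h_x(1+g_Q)+h_\zeta g_Q\}.
\]
Lemma 2(ii) gives $E'g_Q\le Ch^{\alpha-1}$. By Lemma 4(iii), $\Omega=O_p(h_x+h_\zeta h^{\alpha-1})=O_p(\rho_n)$, which proves the claim.

By Lemma 4(i) and (ii), if $\Delta\ge C_\varepsilon\rho_n$ and $C_\varepsilon$ is large, then $S(1)\ge C_\varepsilon\rho_n/4$ with probability at least $1-\varepsilon/2$. In that case $\Lambda\ge cC_\varepsilon^2$. Lemma 3(iii) gives the result after enlarging $C_\varepsilon$. If $p$ is known, the same argument with $\widehat p=p$ and the cells of Regime IV gives the rate $n^{-2/(d+5)}$. \qed

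\head{Proof of Corollary 1:} By (\ref{Krange}), Theorem 1(i) holds with the same constants at all grid points. A union bound gives the first claim.

For the second, let $\alpha'$ be the largest grid point not exceeding $\alpha$. Then $\mathcal H^\alpha(L)\subset\mathcal H^{\alpha'}(CL)$ and $\rho_n(\alpha')\le C\rho_n(\alpha)$. The constants in Lemma 2 are bounded over the grid. For the cells tuned to $\alpha'$, the preceding proof gives $h_x+\Omega=O_p(\rho_n)$ outside Regime III. Within that regime, Lemmas 2(ii) and 4(iii) give $h_x+\Omega=O_p(\rho_n\log n)$. In all cases $K\le Cn^2\rho_n^4$. Therefore $\Lambda/(\log n)^2\to\infty$ in probability, and Lemma 3(iii) applies. \qed

\section*{Appendix B}

\noindent\textbf{Proof of Theorem 3:}
\medskip

\noindent Let $\epsilon=(\rho_n'/\rho_n)^{1/2}$, which tends to zero. It suffices to construct two priors with the following properties. The first is supported on $\mathcal P_0$. The second gives probability $1-o(1)$ to $\mathcal P_1(\alpha,c\epsilon\rho_n)$. The total variation distance between the two induced laws of the data tends to zero. Nothing below depends on $z^\circ$, which we suppress.

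\head{Step 1: a family of selection models.} Let $\Psi(t)=t(1-t)$ and $\psi=\Psi'$, so that $\int_0^1\psi=0$ and $\int_0^1\psi^2=1/3$. Let $D(x,v)$ be $\frac14$-Lipschitz with $D(x,0)=0$. Define $P_{p,D}$ as follows. The vector $z$ is uniform. Given $z$, the pair $(y^*,v)$ has density $1+\psi(y^*)\partial_vD(x,v)$ on $[0,1]^2$. Finally, $s=1\{v<p(z)\}$.

This is a threshold crossing model with $J(t,x,v)=tv+\Psi(t)D(x,v)$ for $t\in[0,1]$. It satisfies A.1 and A.3 whenever $\int p\ge1/4$, and then $P_{p,0}\in\mathcal P_0$. The density of an observation is
\begin{equation}\label{dens}
1-p(z)\ \text{ on }\{s=0\},\qquad p(z)+\psi(y)D(x,p(z))\ \text{ on }\{s=1\}.
\end{equation}
Put $\bar D(x)=\int D(x,p(z))\,d\zeta\big/\int p(z)\,d\zeta$, so that $|\bar D|\le1/4$. The quantile solves $q_\tau+\Psi(q_\tau)\bar D=\tau$. It follows that $\Psi(q_\tau)\ge c$ and $b_\tau=\Psi(q_\tau)(D-\bar Dp)$. Hence
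\begin{equation}\label{sep}
\Delta(P_{p,D})\ge c\Big\{\int|D(x,p(z))|\,dz-\int\Big|\int D(x,p(z))\,d\zeta\Big|\,dx\Big\}.
\end{equation}

\head{Step 2: Regime I.} This step is Ingster's (1993) argument. Let $1/h=\lceil n^{2/(4\alpha+k)}\rceil$. Take a nonzero smooth function with compact support in $(0,1)^k$ whose integral in $\zeta$ vanishes for every $x$. Let $\phi_Q$ be its copy rescaled to the cube $Q$ of side $h$. For independent random signs $\xi_Q$, set
\[
p_\xi=\tfrac12+\epsilon h^\alpha\sum_Q\xi_Q\phi_Q,\qquad D(x,v)=\tfrac14\big(|v-\tfrac14|-\tfrac14\big).
\]
Then A.4 holds and $D(x,p_\xi)=(p_\xi-\frac12)/4$. By (\ref{sep}), $\Delta\ge c\epsilon h^\alpha\ge c\epsilon\rho_n$. By (\ref{dens}), the density of $P_{p_\xi,D}$ relative to $P_{1/2,0}$ has the form $1+\sum_Q\xi_Qf_Q$. The $f_Q$ are centred, have disjoint supports, and satisfy $Ef_Q^2\le C\epsilon^2h^{2\alpha+k}$. The likelihood ratio of the mixture therefore has second moment at most
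\[
\prod_Q\cosh(3nEf_Q^2)\le\exp(C\epsilon^4n^2h^{4\alpha+k})\to1 .
\]

\head{Step 3: a random oscillating copula.} For the other regimes, let $p_0(z)=1/4+\zeta_1/2$, and let $w\asymp\rho_n$ be such that $1/w$ is an integer. We use three fixed functions. The function $\kappa$ is smooth, nonzero and bounded by one, with compact support in $(0,1)^d$. The function $\chi_0$ is smooth, vanishes at zero and equals one on $[1/8,7/8]$. The function $g$ is a nonzero real even Schwartz function whose Fourier transform is supported in $\{1\le|u|\le2\}$. For independent random signs $\lambda=(\lambda_{ab})$, define
\[
D_\lambda(x,v)=\epsilon w\,\chi_0(v)\sum_{a\in\{0,\dots,1/w-1\}^d}\ \sum_{b\in\mathbb Z}\lambda_{ab}\,\kappa(x/w-a)\,g(v/w-b).
\]
For every $\lambda$, this function is bounded by $C\epsilon w$ and is $C\epsilon$-Lipschitz, so Step 1 applies.

The function $b\mapsto g(t-b)g(t'-b)$ has spectrum in $[-4,4]\subset(-2\pi,2\pi)$. By Poisson summation, $\sum_bg(t-b)g(t'-b)=\Sigma(t-t')$, where $\Sigma=g*g$. Thus, for $v,v'\in[1/8,7/8]$,
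\begin{equation}\label{cov}
E_\lambda D_\lambda(x,v)D_\lambda(x',v')=\epsilon^2w^2\,\bar\kappa(x,x')\,\Sigma\Big(\frac{v-v'}w\Big),
\end{equation}
where $\bar\kappa(x,x')=\sum_a\kappa(x/w-a)\kappa(x'/w-a)$ satisfies $|\bar\kappa(x,x')|\le1\{\|x-x'\|_\infty\le w\}$. The function $\Sigma$ is Schwartz, $\Sigma(0)>0$, and $\Sigma(t)=\int\widehat\Sigma(u)e^{iut}du$ with $\widehat\Sigma$ supported in $\{1\le|u|\le2\}$.

Suppose that $\sup|p-p_0|=o(1)$. The integral $\int D_\lambda(x,p(z))^2dz$ is a sum of $w^{-d}$ independent terms, each at most $C\epsilon^2w^{d+2}$, and its mean is $\epsilon^2w^2\Sigma(0)\int\kappa^2$. By Chebyshev's inequality and the bound on $|D_\lambda|$, we have $\int|D_\lambda(x,p(z))|\,dz\ge c\epsilon w$ with probability $1-o(1)$. Moreover, by (\ref{cov}),
\[
E_\lambda\Big(\int D_\lambda(x,p(z))\,d\zeta\Big)^2\le\epsilon^2w^2\iint\Big|\Sigma\Big(\frac{p(x,\zeta)-p(x,\zeta')}w\Big)\Big|\,d\zeta\,d\zeta'=o(\epsilon^2w^2),
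\]
because the argument of $\Sigma$ diverges when $\zeta_1-\zeta_1'$ is bounded away from zero. By (\ref{sep}), $\Delta(P_{p,D_\lambda})\ge c\epsilon\rho_n$ with probability $1-o(1)$, uniformly over such $p$.

We shall use the following truncated form of the second moment method. Let $\mathcal D$ be a part of the data that is independent of $\lambda$ and has the same law under both priors. Let $\mathcal L_\lambda$ be the likelihood ratio of the remaining data given $\mathcal D$ and $\lambda$. Let $E_0$ denote expectation under the null, and let $\lambda'$ be an independent copy of $\lambda$.

\head{Lemma 6:} Suppose that there are sets $\mathcal G_n$ with $\Pr((\lambda,\mathcal D)\in\mathcal G_n)\to1$ such that, uniformly over $(\lambda,\mathcal D)\in\mathcal G_n$,
\[
E_{\lambda'}\big[1_{\mathcal G_n}(\lambda',\mathcal D)\,E_0(\mathcal L_\lambda\mathcal L_{\lambda'}|\mathcal D)\big]\le1+o(1).
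\]
Then $E_0|E_\lambda\mathcal L_\lambda-1|\to0$.

\head{Proof:} The variable $E_\lambda[1_{\mathcal G_n}\mathcal L_\lambda]$ has mean $1-o(1)$ and second moment at most $1+o(1)$, so it tends to one in $L_1$. Its $L_1$ distance from $E_\lambda\mathcal L_\lambda$ is $\Pr(\mathcal G_n^c)$. \qed

\head{Step 4: a known score.} Suppose that $\rho_n=n^{-2/(d+5)}$. This covers Regime IV, and also Regime II when $m=1$. Compare $P_{p_0,0}$ with $P_{p_0,D_\lambda}$, with $\mathcal D$ empty. By (\ref{dens}), $E_0\mathcal L_\lambda\mathcal L_{\lambda'}\le e^X$, where
\[
X=n\int D_\lambda(x,p_0)D_{\lambda'}(x,p_0)\,p_0^{-1}\,dz .
\]
As $X$ is linear in $\lambda'$, we have $E_{\lambda'}e^X\le\exp(\frac12E_{\lambda'}X^2)$. By (\ref{cov}), $EX^2\le C\epsilon^4n^2w^{d+5}\le C\epsilon^4$. Lemma 6 applies with $\mathcal G_n=\{E_{\lambda'}X^2\le\epsilon^2\}$.

\head{Step 5: a random score.} It remains to treat Regimes II and III with $m\ge2$, since Regime III is empty when $m=1$. We randomize both the level and the gradient of the score. For an integer $M\ge m+1$ and a small constant $c_0$, let
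\[
1/h=\lceil(n/M)^{1/(2\alpha+k)}\rceil,\qquad\delta=c_0h^\alpha,\qquad r=hw/\delta .
\]
In Regime II, $M$ is a large constant and $1/w=\lceil1/\rho_n\rceil$. In Regime III, $M=\lceil\log n\rceil$ and $1/w=\lceil30M/\delta\rceil$. In both cases $w\asymp\rho_n$. Using (\ref{gap}) in Regime II, we also have $w\le\delta/(30M)$ and hence $nh^kw^2\le1$.

Let $\chi$ be smooth, equal to one on $[-\frac12,\frac12]^k$, and compactly supported in $(-1,1)^k$. For each cube $Q$ of side $h$, define
\[
\phi_{Q,0}(z)=\chi\Big(\frac{z-z_Q}h\Big),\qquad\phi_{Q,l}(z)=\phi_{Q,0}(z)\,\frac{(z-z_Q)_l}h,\quad l=1,\dots,k .
\]
Writing $j=(Q,l)$, set $p_\xi=p_0+\delta\sum_j\xi_j\phi_j$. The $\xi_j$ are independent of each other and of $\lambda$, with density $\pi(t)=c_M(1-t^2)^{2M}$ on $[-1,1]$. For small $c_0$, every $p_\xi$ satisfies A.4. The difference $p_\xi-p_0$ is bounded by $C\delta$ and has Lipschitz constant at most $C\delta/h=o(1)$. The two priors are the laws of $P_{p_\xi,0}$ and $P_{p_\xi,D_\lambda}$. Step 3 gives the required separation.

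The supports of the $\phi_j$ overlap, so the posterior of $\xi$ need not be a product measure. We therefore pass to a more informative experiment. Sort the indices $j$ into $N=2^k(k+1)$ groups, according to $l$ and to the parity of the position of $Q$ in each coordinate. Within a group, the supports are disjoint. For $\iota=1,\dots,N$, let $P^{(\iota)}$ be the distribution $P_{p,0}$ with
\[
p=p_0+(N+1)\delta\sum_{j\text{ in group }\iota}\xi_j\phi_j .
\]
Let $P^{(0)}$ have density $1-p_0$ on $\{s=0\}$ and $p_0+(N+1)\psi(y)D(x,p_\xi(z))$ on $\{s=1\}$. Here $D=0$ under the null and $D=D_\lambda$ under the alternative. By (\ref{dens}),
\[
P_{p_\xi,D}=\frac1{N+1}\sum_{\iota=0}^NP^{(\iota)} .
\]
The original sample can thus be simulated from $N+1$ independent samples of size $3n$, one from each $P^{(\iota)}$. It suffices to bound the total variation distance in this larger experiment.

Let $\mathcal D$ consist of the samples with $\iota\ge1$. Its law is the same under both priors. The likelihood of each of its observations involves at most one $\xi_j$, so the $\xi_j$ are independent given $\mathcal D$. Put $\widehat\pi_j(u)=E[e^{iu\xi_j}|\mathcal D]$.

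\head{Lemma 7:} For small $c_0$, we have $(E|\widehat\pi_j(u)|^2)^{1/2}\le(10M/|u|)^M$ for all $j$ and $u\ne0$.

\head{Proof:} Let $\mathcal R(t)$ be the likelihood of the sample for the group of $j$, as a function of $t=\xi_j$. It is a product of $3n$ affine functions of $t$. The ratio $\mathcal R^{(a)}/\mathcal R$ is therefore $a!$ times the $a$-th elementary symmetric polynomial in the individual likelihood scores. Given $\xi$, these scores, evaluated at $\xi_j$, are i.i.d. and centred, with variance $I\le C\delta^2h^k$. For small $c_0$ we have $3nI\le M$. Hence, for $a\le M$,
\[
E\big[(\mathcal R^{(a)}/\mathcal R)^2(\xi_j)\,\big|\,\xi\big]=a!^2\binom{3n}aI^a\le a!\,M^a\le M^{2a}.
\]
Leibniz's rule, applied to $(1-t)^{2M}(1+t)^{2M}$, gives $|\pi^{(a)}(t)|\le c_M(4M)^a(1-t^2)^{2M-a}$. Integrating $\pi$ over $[-\frac12,\frac12]$ shows that $c_M\le(4/3)^{2M}$. Thus $\int(\pi^{(a)})^2/\pi\le2(4/3)^{2M}(4M)^{2a}$ for $a\le M$.

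The posterior density of $\xi_j$ is proportional to $\pi\mathcal R$. Integrating by parts $M$ times produces no boundary terms and gives
\[
|\widehat\pi_j(u)|\le|u|^{-M}E\Big[\Big|\frac{(\pi\mathcal R)^{(M)}}{\pi\mathcal R}(\xi_j)\Big|\ \Big|\ \mathcal D\Big].
\]
By Jensen's inequality, Leibniz's rule and Minkowski's inequality, the $L_2$ norm of the right side is at most $|u|^{-M}\sqrt2\,(4/3)^M(4M+M)^M\le(10M/|u|)^M$. \qed

\head{Step 6: the second moment.} Under the null, the sample from $P^{(0)}$ is independent of $\mathcal D$. Put $f_{\lambda,\xi}(z)=D_\lambda(x,p_\xi(z))/\sqrt{p_0(z)}$ and $\bar n=(N+1)^2n$. Let $E_*$ denote expectation over two independent draws $\xi,\xi'$ from the posterior, with $\lambda$, $\lambda'$ and $\mathcal D$ held fixed. Then
\[
E_0(\mathcal L_\lambda\mathcal L_{\lambda'}|\mathcal D)\le E_*\exp\Big(\sum_QX_Q\Big),\qquad X_Q=\bar n\int_Qf_{\lambda,\xi}f_{\lambda',\xi'}\,dz .
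\]
We have $|X_Q|\le C\epsilon^2nh^kw^2\le3^{-k}$. The variable $X_Q$ depends only on the coefficients attached to $Q$ and to its neighbours. The cubes therefore fall into $3^k$ classes, within each of which the $X_Q$ are independent. Apply H\"older's inequality across classes, and use $e^t\le1+t+t^2$ for $|t|\le1$. This gives
\begin{equation}\label{second}
E_0(\mathcal L_\lambda\mathcal L_{\lambda'}|\mathcal D)\le\exp\Big(\sum_QE_*X_Q+V_2\Big)\le\exp\big(\tfrac12V_1(\lambda)+\tfrac12V_1(\lambda')+V_2\big),
\end{equation}
where
\[
V_1(\lambda)=\bar n\int(E_*f_{\lambda,\xi})^2\,dz,\qquad V_2=3^k\sum_QE_*X_Q^2 .
\]
Each $X_Q$ is linear in $\lambda'$. By the inequalities of Minkowski and Khintchine, $E_{\lambda'}V_2^a\le(2a-1)!!\,(E_{\lambda'}V_2)^a$ for every integer $a\ge1$. Hence $E_{\lambda'}e^{V_2}\le(1-2E_{\lambda'}V_2)^{-1/2}$ whenever $E_{\lambda'}V_2<1/2$.

We show in Step 7 that $EV_1+EV_2\le C\epsilon^2$. By Markov's inequality, the set $\mathcal G_n=\{V_1(\lambda)+E_{\lambda'}V_2\le\epsilon\}$ then has probability tending to one. By (\ref{second}) it satisfies the condition of Lemma 6, and the theorem follows.

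\head{Step 7: bounds on $EV_1$ and $EV_2$.} On $Q$ we have $\phi_{Q,0}=1$. Posterior independence therefore gives $|E_*e^{iup_\xi(z)/w}|\le|\widehat\pi_{Q,0}(u\delta/w)|$ for $z\in Q$. By (\ref{cov}),
\[
E_\lambda(E_*f_{\lambda,\xi}(z))^2\le C\epsilon^2w^2\int|\widehat\Sigma(u)|\,|E_*e^{iup_\xi(z)/w}|^2\,du .
\]
Lemma 7 yields $EV_1\le C\epsilon^2nw^2(10Mw/\delta)^{2M}$. In Regime III, the last factor is at most $9^{-M}\le1/n$. In Regime II, $w/\delta$ is of the order of a negative power of $n$ by (\ref{gap}), so this factor is at most $1/n$ for a large constant $M$. Thus $EV_1\le C\epsilon^2$.

For $V_2$, put $\bar\Sigma(z,z')=E_*\Sigma(\{p_\xi(z)-p_\xi(z')\}/w)$. By (\ref{cov}),
\begin{equation}\label{V2}
EV_2\le C\epsilon^4n^2w^4\sum_Q\iint_{Q\times Q}1\{\|x-x'\|_\infty\le w\}\,E\bar\Sigma(z,z')^2\,dz\,dz' .
\end{equation}
Fix $z,z'\in Q$ with $\|x-x'\|_\infty\le w$, and let $t=\max_{2\le l\le m}|\zeta_l-\zeta_l'|$. We bound $\bar\Sigma$ in two ways.

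First, one of the functions $\phi_{Q,l}$ satisfies $|\phi_{Q,l}(z)-\phi_{Q,l}(z')|=t/h$. The Fourier representation of $\Sigma$, posterior independence and Lemma 7 give
\[
E|\bar\Sigma(z,z')|\le C\min\{1,(10Mr/t)^M\}.
\]
Second, the Lipschitz bound on $p_\xi-p_0$ shows that, for every $\xi$,
\[
|p_\xi(z)-p_\xi(z')|\ge\tfrac14|\zeta_1-\zeta_1'|-Cw(1+t/r).
\]
Since $|\Sigma(u)|\le C/(1+u^2)$, it follows that $|\bar\Sigma(z,z')|$ is bounded by a nonrandom function whose integral over $\zeta_1'$ is at most $Cw(1+t/r)$.

Multiply the two bounds and integrate over $z'$. As $M\ge m+1$, the inner integral in (\ref{V2}) is at most
\[
Cw^{d+1}\int_0^\infty t^{m-2}(1+t/r)\min\{1,(10Mr/t)^M\}\,dt\le CM^mw^{d+1}r^{m-1}.
\]
Therefore $EV_2\le C\epsilon^4M^mn^2w^{d+5}r^{m-1}$. In Regime II, $M$ is constant, and by (\ref{rate})
\[
n^2w^{d+5}r^{m-1}\asymp n^2\rho_n^{k+4}h^{-(\alpha-1)(m-1)}\asymp1 .
\]
In Regime III, we have $w\asymp h^\alpha/M$, $r\asymp h/M$ and $n\asymp Mh^{-(2\alpha+k)}$, so that
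\[
M^mn^2w^{d+5}r^{m-1}\asymp M^{-(d+2)}h^{(d+1)(\alpha-\alpha_1)}\le1 .
\]
In both cases $EV_2\le C\epsilon^4$, which completes the proof. \qed

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Arellano, M. and S. Bonhomme (2017). Quantile selection models with an application to understanding changes in wage inequality. \emph{Econometrica} 85, 1--28.
\item Boas, R. P. (1954). \emph{Entire Functions}. Academic Press.
\item Corradi, V. and D. Gutknecht (2019). Testing for quantile sample selection. arXiv:1907.07412. Numbering follows the version of January 2021.
\item Das, M., W. K. Newey and F. Vella (2003). Nonparametric estimation of sample selection models. \emph{Review of Economic Studies} 70, 33--58.
\item Escanciano, J. C., D. T. Jacho-Ch\'avez and A. Lewbel (2014). Uniform convergence of weighted sums of non and semiparametric residuals for estimation and testing. \emph{Journal of Econometrics} 178, 426--443.
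\item Fan, J., Y. Liao and J. Yao (2015). Power enhancement in high-dimensional cross-sectional tests. \emph{Econometrica} 83, 1497--1541.
\item Fan, Y. and Q. Li (1996). Consistent model specification tests: omitted variables and semiparametric functional forms. \emph{Econometrica} 64, 865--890.
\item Heckman, J. J. (1979). Sample selection bias as a specification error. \emph{Econometrica} 47, 153--161.
\item Huber, M. and B. Melly (2015). A test of the conditional independence assumption in sample selection models. \emph{Journal of Applied Econometrics} 30, 1144--1168.
\item Ingster, Yu. I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives, I--III. \emph{Mathematical Methods of Statistics} 2.
\item Juditsky, A. B., O. V. Lepski and A. B. Tsybakov (2009). Nonparametric estimation of composite functions. \emph{Annals of Statistics} 37, 1360--1404.
\item Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113, 221--253.
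\item Lundborg, A. R., I. Kim, R. D. Shah and R. J. Samworth (2024). The projected covariance measure for assumption-lean variable significance testing. \emph{Annals of Statistics} 52. arXiv:2211.02039.
\item Mammen, E., C. Rothe and M. Schienle (2012). Nonparametric regression with nonparametrically generated covariates. \emph{Annals of Statistics} 40, 1132--1170.
\item Neykov, M., S. Balakrishnan and L. Wasserman (2021). Minimax optimal conditional independence testing. \emph{Annals of Statistics} 49, 2151--2177.
\item Robins, J., L. Li, E. Tchetgen and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2, 335--421.
\item Song, X. and J. Yuan (2026). A projection approach to nonparametric significance and conditional independence testing. arXiv:2602.15289.
\item Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Annals of Statistics} 10, 1040--1053.
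\item Volgushev, S., M. Birke, H. Dette and N. Neumeyer (2013). Significance testing in quantile regression. \emph{Electronic Journal of Statistics} 7, 105--145.
\item Wu, J., M. Bonvini, E. H. Kennedy, J. E. Brand and Y. Xie (2026). On regression with estimated covariates and conditional effects given the propensity score. arXiv:2607.27685.
\item Zheng, J. X. (1998). A consistent nonparametric test of parametric regression models under conditional quantile restrictions. \emph{Econometric Theory} 14, 123--138.
\end{list}

\end{document}
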